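# Elementary construction of a single-output reservoir for universal reservoir computing

Claude

*Autonomous unpublished manuscript*

We give a short proof of the theorem of Sugiura, Ariizumi, Asai, and Azuma that one fixed reservoir with a scalar output is universal for polynomial readouts. The original proof uses a space-filling curve in a compactified input space, the axiom of choice, and an extension of the Stone–Weierstrass theorem. Our proof uses none of these and consists of two elementary steps. First, sampling and rounding the input shows that countably many functionals approximate all targets. Second, we store the values of these functionals in the digits of one real number and retrieve them with Chebyshev polynomials. The conclusion is also stronger: the set of input values need only be bounded, and the readout can always be a constant multiple of one Chebyshev polynomial.

**Keywords** Reservoir computing, Universal approximation, Fading memory, Chebyshev polynomial

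---

In reservoir computing (RC), an input signal drives a fixed dynamical system, the reservoir, whose output is passed through a static map, the readout [1, 2]. Only the readout is fitted to the task. A reservoir is called universal if a suitable readout reproduces any given target system to any given accuracy.

Many approximation theorems for RC allow the reservoir to change with the target and the accuracy. This is the case for the linear systems of Boyd and Chua [3], the echo state networks of Grigoryeva and Ortega [4], and the continuous-time networks of Álvarez-López et al. [5]. For a fixed reservoir, Maass et al. [2] derived universality from fading memory and the separation property, and Sugiura et al. [6] derived it from boundedness and the neighborhood separation property (NSP). The NSP was later shown to be necessary as well [7], and Roig et al. [8] transferred this theory to discrete time.

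The main theorem of Sugiura et al. [9, Theorem 5] states that a universal reservoir with a single output exists. Their proof, the only earlier one known to us, starts from the compactness of the completed input space, established in [6]. It constructs shortest paths in that space to show that it is connected and locally connected. The Hahn–Mazurkiewicz theorem then gives a space-filling curve, and the axiom of choice gives a right inverse of the curve. Finally, the right inverse is shown to have the NSP, and the Stone–Weierstrass-type theorem of [6] yields a readout.

In this paper, we prove the same theorem directly from the definitions. The proof invokes no outside result beyond elementary calculus, not even the Weierstrass approximation theorem. It also removes the axiom of choice and the convexity of the input range, both of which are assumed in [9].

The devices that we combine are known. Sampling and rounding is the standard way to cover a class of Lipschitz functions by finitely many small sets [10]. Maiorov and Pinkus [11] stored a countable dense family of functions in one activation function. Piantadosi [12], followed by Boué [13], stored a finite data set in the digits of one parameter and retrieved it by iterating the logistic map. Proposition 2 below is that idea, applied to an infinite sequence of functions and written in Cantor's factorial base [14]. Our contribution is the observation that the number holding the digits can serve as the reservoir output and the decoder as the polynomial readout.

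The paper is organized as follows. We first prove the main theorem, which concerns signals on the right-infinite time interval. We then add a brief, independent proof of the companion impossibility result in [9], which concerns signals on the bi-infinite time interval. We close with a summary.

## Reservoir computing on the right-infinite time interval

The first subsection recalls the setting of [9]. The second contains the whole proof of the main theorem.

### Definition of universality

Let $A\subset\mathbb R^n$ be nonempty and bounded, let $K>0$, and let $\|\cdot\|$ be the Euclidean norm. Write $\mathbb R_+=[0,\infty)$, and let $U^R$ be the set of $K$-Lipschitz functions $u:\mathbb R_+\to A$. A right-infinite-time (RIT) operator $F$ assigns a function $Fu:\mathbb R_+\to\mathbb R$ to each $u\in U^R$. A reservoir with $m$ outputs is a set of $m$ such operators.

**Definition 1** A reservoir $\{F_1,\dots,F_m\}$ is *universal for uniform approximations* in a set $\mathbb F^*$ of RIT operators if, for every $F^*\in\mathbb F^*$ and $\varepsilon>0$, some polynomial $p$ satisfies

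$$|F^*u(t)-p(F_1u(t),\dots,F_mu(t))|<\varepsilon\qquad(u\in U^R,\ t\ge0).\tag{1}$$

The targets are described by functionals of the input history. Let $V^{\rm res}$ be the set of all $K$-Lipschitz functions $v:[-t,0]\to A$ with $t\ge0$, and write $\lambda(v)=t$. This is the set denoted by $V^{\rm res}$ in [9], because each such $v$ extends to $(-\infty,0]$ by a constant. The history of $u\in U^R$ at time $t$ is the element $u_t\in V^{\rm res}$ given by $u_t(\tau)=u(t+\tau)$ for $\tau\in[-t,0]$.

**Definition 2** An RIT operator $F$ *corresponds* to a functional $f:V^{\rm res}\to\mathbb R$ if

$$Fu(t)=f(u_t)\qquad(u\in U^R,\ t\ge0).\tag{2}$$

Through Eq. (2), every functional defines a causal RIT operator.

Fix a non-increasing function $w:\mathbb R_+\to(0,1]$ that tends to $0$ at infinity and a bounded function $\theta:\mathbb R_+\to\mathbb R_+$. For $v_1,v_2\in V^{\rm res}$ with $t_i=\lambda(v_i)$, set

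$$d(v_1,v_2)=\sup_{0\le s\le\min\{t_1,t_2\}}w(s)\,\|v_1(-s)-v_2(-s)\|+|\theta(t_1)-\theta(t_2)|.\tag{3}$$

**Definition 3** A functional $f^*$ is *uniformly continuous* if, for every $\varepsilon>0$, there is $\delta>0$ such that $d(v_1,v_2)<\delta$ implies $|f^*(v_1)-f^*(v_2)|<\varepsilon$. From now on, $\mathbb F^*$ denotes the set of RIT operators that correspond to uniformly continuous functionals.

In [9, Theorem 5], $A$ is compact and convex, and $w$ and $\theta$ satisfy further conditions that make $d$ a metric. That setting is a special case of the one above.

### Construction of a universal single-output reservoir

We first reduce the targets to a countable list.

**Proposition 1** *There is a sequence $g_1,g_2,\dots$ of bounded functionals on $V^{\rm res}$ such that, for every uniformly continuous $f^*$ and every $\varepsilon>0$, some $g_k$ satisfies $|f^*-g_k|<\varepsilon$ on $V^{\rm res}$.*

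**Proof of Proposition 1** For $v\in V^{\rm res}$, define $\tilde v(s)=v(-\min\{s,\lambda(v)\})$. This is a $K$-Lipschitz function from $\mathbb R_+$ to $A$. For each integer $l\ge1$, we record the rounded samples

$$q_l(v)=\Big(\lfloor l\,\theta(\lambda(v))\rfloor,\ \big(\lfloor l\,\tilde v(i/l)\rfloor\big)_{i=0}^{l^2}\Big),\tag{4}$$

where the floor is taken componentwise. Because $\theta$ and $A$ are bounded, $q_l$ takes finitely many values.

Suppose that $q_l(v_1)=q_l(v_2)$. Then the last term of Eq. (3) is less than $1/l$, and $\|\tilde v_1-\tilde v_2\|\le\sqrt n/l$ at each sample point. Every $s\in[0,l]$ is within $1/l$ of a sample point, so $\|\tilde v_1(s)-\tilde v_2(s)\|\le(\sqrt n+2K)/l$ there. For $s>l$, we have $w(s)\le w(l)$. Hence,

$$d(v_1,v_2)\le\frac{1+\sqrt n+2K}{l}+w(l)\operatorname{diam}A.\tag{5}$$

Consider the functionals $h\circ q_l$, where $l\ge1$ and $h$ is a rational-valued function on the finite set $q_l(V^{\rm res})$. Each is bounded and is specified by a finite list of integers. We can therefore enumerate them as $g_1,g_2,\dots$.

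Let $f^*$ and $\varepsilon$ be given. The right-hand side of Eq. (5) tends to $0$ as $l\to\infty$. Thus, for some $l$, the functional $f^*$ varies by at most $\varepsilon/2$ on each of the finitely many nonempty sets $q_l^{-1}(z)$. For each such $z$, take a rational number $h(z)$ at distance less than $\varepsilon/2$ from one value of $f^*$ on that set. Then $|f^*-h\circ q_l|<\varepsilon$. $\square$

We next store the entire list in one functional. The Chebyshev polynomials are defined by $T_0=1$, $T_1(x)=x$, and $T_{N+1}(x)=2xT_N(x)-T_{N-1}(x)$. The addition formula for the cosine gives $T_N(\cos\alpha)=\cos N\alpha$.

**Proposition 2** *Let $X$ be any set. For $k\ge1$, let $c_k>0$ and $g_k:X\to[-c_k,c_k]$. Then there is a function $f:X\to[-1,1]$ such that*

$$\big|g_k(v)-c_kT_{(k-1)!}(f(v))\big|\le\frac{2\pi c_k}{k}\qquad(v\in X,\ k\ge1).\tag{6}$$

**Proof of Proposition 2** Fix $v\in X$. Let $\alpha_k$ be the unique number in $[0,\tfrac12]$ with $g_k(v)=c_k\cos2\pi\alpha_k$, and let $b_k=\lfloor k\alpha_k\rfloor\in\{0,\dots,k-1\}$. We define

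$$f(v)=\cos2\pi\varphi,\qquad\varphi=\sum_{j=1}^\infty\frac{b_j}{j!}.\tag{7}$$

The series converges because its tails satisfy

$$0\le\sum_{j>k}\frac{b_j}{j!}\le\sum_{j>k}\Big(\frac1{(j-1)!}-\frac1{j!}\Big)=\frac1{k!}.\tag{8}$$

Multiply the series by $(k-1)!$. The terms with $j<k$ become integers, the $k$th term becomes $b_k/k$, and the remaining terms sum to a number in $[0,1/k]$. Hence, $(k-1)!\,\varphi$ differs by an integer from a number $\beta_k\in[b_k/k,(b_k+1)/k]$, and

$$T_{(k-1)!}(f(v))=\cos\big(2\pi(k-1)!\,\varphi\big)=\cos2\pi\beta_k.\tag{9}$$

The same interval contains $\alpha_k$, so $|\alpha_k-\beta_k|\le1/k$. Because the cosine is $1$-Lipschitz, Eq. (6) follows. $\square$

Combining the two propositions gives the main theorem.

**Theorem 1** *There is a causal RIT operator $F$, with output values in $[-1,1]$, such that the reservoir $\{F\}$ is universal for uniform approximations in $\mathbb F^*$. Moreover, the readout can always be taken in the form $p=cT_N$ with $c>0$ and $N\ge1$.*

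**Proof of Theorem 1** Take the sequence of Proposition 1. By relisting it in the order $g_1;\ g_1,g_2;\ g_1,g_2,g_3;\dots$, we may assume that every term occurs infinitely often. Apply Proposition 2 with $X=V^{\rm res}$ and $c_k=1+\sup|g_k|$, and let $F$ correspond to the resulting functional $f$. This operator does not depend on the target or the accuracy.

Let $F^*\in\mathbb F^*$ correspond to the uniformly continuous functional $f^*$, and let $\varepsilon>0$. Some term $g$ of the sequence satisfies $|f^*-g|<\varepsilon/2$. Put $c=1+\sup|g|$, and take $k>4\pi c/\varepsilon$ with $g_k=g$. Then $c_k=c$, and Eq. (6) gives

$$\big|F^*u(t)-cT_{(k-1)!}(Fu(t))\big|\le|f^*(u_t)-g(u_t)|+\frac{2\pi c}{k}<\varepsilon\tag{10}$$

for all $u\in U^R$ and $t\ge0$. $\square$

Theorem 1 contains [9, Theorem 5]. Adding operators that the readout ignores gives a universal reservoir with any prescribed number of outputs. The axiom of choice is not used: finite lists of integers have an explicit enumeration, $f$ is given by a formula, and each approximation requires only finitely many selections.

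The reservoir in [9] is also shown to have the NSP. In the setting of [9], $d$ extends to a metric on the completion of $V^{\rm res}$. The NSP requires that any distinct points $v_1,v_2$ of the completion have $\delta$-neighborhoods whose intersections with $V^{\rm res}$ are mapped by $f$ to sets with disjoint closures. Our reservoir has this property too, as expected from [7]. Indeed, put $r=d(v_1,v_2)$ and $\delta=r/6$. The functional $d(\cdot,v_1)$ is uniformly continuous, so the preceding proof gives a polynomial $p$ with $|d(\cdot,v_1)-p\circ f|<r/6$ on $V^{\rm res}$. The two images then lie in the disjoint closed sets $\{p\le r/3\}$ and $\{p\ge2r/3\}$.

One could also shorten the argument of [9] with the classical Alexandroff–Hausdorff theorem, by which every nonempty compact metric space is a continuous image of the Cantor set. This would remove the connectedness arguments. It would still require a compactness proof, a coding of the space, and a polynomial approximation theorem. In our proof, the estimate (5) replaces the first of these, and Proposition 2 replaces the other two.

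## Reservoir computing on the bi-infinite time interval

The other result of [9] is that no finite reservoir meets the condition of Maass et al. [2]. Theorem 1 does not depend on it, but we include a short proof for completeness. Unlike the proof above, this one relies on a substantial topological theorem, just as the original relies on dimension theory.

### Fading memory and separation

Let $U^B$ be the set of $K$-Lipschitz functions $u:\mathbb R\to A$. A bi-infinite-time (BIT) operator $F$ assigns a function $Fu:\mathbb R\to\mathbb R$ to each $u\in U^B$.

**Definition 4** A BIT operator $F$ has *fading memory* if, for every $u\in U^B$ and $\varepsilon>0$, there are $\delta,T>0$ such that $|Fu(0)-Fu'(0)|<\varepsilon$ whenever $u'\in U^B$ and $\max_{[-T,0]}\|u-u'\|<\delta$. A set of BIT operators has the *separation property* if, whenever $u,u'\in U^B$ differ somewhere on $(-\infty,0]$, some member $F$ satisfies $Fu(0)\ne Fu'(0)$.

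### Finite reservoirs with fading memory do not separate inputs

We use the following classical result, in which $S^m$ is the unit sphere of $\mathbb R^{m+1}$.

**Theorem 2** (Borsuk–Ulam theorem [15]) *For every continuous map $\Phi:S^m\to\mathbb R^m$, some $x\in S^m$ satisfies $\Phi(x)=\Phi(-x)$.*

**Theorem 3** (Sugiura et al. [9, Theorem 2]) *Suppose that $A$ contains the segment between two distinct points $a_1$ and $a_2$. Then no finite set $\{F_1,\dots,F_m\}$ of BIT operators with fading memory has the separation property.*

**Proof of Theorem 3** Take $\eta>0$ with $\eta(m+1)\le\frac12$ and $\eta(m+1)^2\|a_2-a_1\|\le K$. For $x\in S^m$, define

$$u^x(t)=\frac{a_1+a_2}{2}+\eta\,(a_2-a_1)\sum_{i=1}^{m+1}x_i\sin(it).\tag{11}$$

The first condition on $\eta$ keeps $u^x$ on the segment, and the second makes it $K$-Lipschitz. Hence, $u^x\in U^B$. The map $x\mapsto u^x$ is continuous in the uniform norm, so fading memory makes $\Phi(x)=(F_1u^x(0),\dots,F_mu^x(0))$ continuous. By Theorem 2, $\Phi(x)=\Phi(-x)$ for some $x$. However, $u^x$ and $u^{-x}$ differ on $(-\infty,0]$ because the functions $\sin(it)$ are linearly independent there. $\square$

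## Conclusion

We proved the existence of a universal single-output reservoir from one sampling estimate and one telescoping series. The first shows that a countable list of functionals approximates every target. The second shows that one real number can carry the values of the whole list in a form that Chebyshev polynomials decode. The proof applies to any bounded input range and does not need the axiom of choice. Like the theorem in [9], the result is an existence statement: the readouts have very large degrees and are highly sensitive to errors in the reservoir output, so we do not propose the construction as a practical design.
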